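# IDR WITHOUT GENERICITY: SOLVING EVERY NONSINGULAR SYSTEM IN EXACT ARITHMETIC WITH $N+N/s$ PRODUCTS AND LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The IDR($s$) method of Sonneveld and van Gijzen solves a nonsingular system $Ax=b$ of order $N$ with at most $N+N/s$ matrix-vector products, provided that its shadow space is generic and no breakdown occurs. We obtain the same count without either proviso. In exact arithmetic, our deterministic algorithm solves every nonsingular complex system with at most $N+N/s$ products, of which at most $N/s$ are with $A^H$. Its total storage is that of $O(s^2\log^4N)$ vectors. For $s\le N$, a variant that never uses $A^H$ attains the same count with $O(\sqrt{sN})$ vectors. Either algorithm can complete an IDR($s$) run that has broken down, within $N+N/s+s+2$ products in all. The shadow vectors are constructed during the iteration, by means of two theorems that concatenate and compress shadow spaces.

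**Key words.** induced dimension reduction, Krylov subspace methods, finite termination, breakdown, deterministic algorithms

**AMS subject classifications.** 65F10, 65Y20

## 1. Introduction

In exact arithmetic, many Krylov subspace methods for a nonsingular linear system
$$Ax=b,\qquad A\in\mathbb C^{N\times N},$$
are finite. Let the initial residual $r_0=b-Ax_0$ be given, and let $\nu\le N$ be the dimension of the full Krylov space
$$\mathcal K(A,r_0)=\operatorname{span}(r_0,Ar_0,A^2r_0,\dots).$$
If $A$ is Hermitian and positive definite, the conjugate gradient (CG) method [7] ends after $\nu$ matrix-vector products and stores only a few vectors. The theorem of Faber and Manteuffel [5] excludes a direct analogue for general $A$. The classical methods for that case give up small storage, a small number of products, or the guarantee of success.

GMRES [12] always ends after $\nu$ products, but it stores about $\nu$ vectors. CG for the normal equations always succeeds with a few vectors, but it may need $2N$ products, half of them with $A^H$.

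Methods with $s$ shadow vectors do well on both counts. These include ML($k$)BiCGSTAB of Yeung and Chan [21] and IDR($s$) of Sonneveld and van Gijzen [17]. The latter stores $3s+5$ vectors and needs at most $N+N/s$ products in the generic case [17, Corollary 3.2]. Over finite fields, the randomized block Wiedemann algorithm reaches $(1+\varepsilon)N$ products in a related way [4, 9].

The bound for IDR($s$) is conditional. Let $P$ be the $N\times s$ matrix of shadow vectors. The nullspace of $P^H$ must not contain an eigenvector of $A$ that lies in the Krylov space, each cycle must reduce the dimension as much as possible, and the recurrences must not break down. No fixed $P$ with $s<N$ meets these conditions for all systems. The later generalizations IDRstab [16] and M($s$)stab($\ell$) [10] also rely on genericity.

Several remedies have been studied. Random shadow vectors give statements that hold with probability one [20]. Look-ahead passes curable Lanczos breakdowns with a fixed number of vectors [2]. Ye [19] passes incurable breakdowns by introducing new starting vectors, each of which lengthens the recurrence. Wiedemann's deterministic algorithm [18] runs through the unit vectors as shadow vectors and stores $O(N^2)$ numbers. We know of no published deterministic method that solves every nonsingular system with $o(N^2)$ stored numbers and at most $cN$ products, for a constant $c<2$.

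In this paper we show that $N+N/s$ products always suffice, with $O(s^2\log^4N)$ vectors if at most $N/s$ of the products may be with $A^H$, and with $O(\sqrt{sN})$ vectors, for $s\le N$, if none may. This is more storage than IDR($s$) uses, but the extra storage can be postponed until IDR($s$) actually breaks down. All results concern exact complex arithmetic, with conjugation and tests for zero. Storage bounds count every number kept, scalars included, apart from $A$ itself.

Section 2 contains the two theorems on which the method rests. Section 3 derives the algorithm and proves the main result, Theorem 3.2. Section 4 gives the transpose-free variant, and section 5 treats the completion of an IDR($s$) run. Section 6 concludes.

## 2. The reduction and compression theorems

Let $\mathbb P_n$ be the space of polynomials in $z$ of degree less than $n$. We identify them with their coefficient vectors. A *pair* $(B,v)$ consists of any matrix $B\in\mathbb C^{m\times m}$, singular or not, and any $v\in\mathbb C^m$. Its *grade* is $\nu(B,v)=\dim\mathcal K(B,v)$.

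**Definition 2.1.** Let $n,j\ge1$. A matrix $P\in\mathbb C^{m\times r}$ is *$(n,j)$-separating* for $(B,v)$ if no nonzero $f\in\mathbb P_n$ satisfies
$$P^HB^lf(B)v=0,\qquad 0\le l<j.\tag{2.1}$$
A nonzero solution $f\in\mathbb P_n$ of (2.1) is called a *witness*.

In terms of the *moments* $\mu_l=P^HB^lv\in\mathbb C^r$, separation means that the block Hankel matrix
$$M=(\mu_{l+e})_{0\le l<j,\ 0\le e<n}$$
has rank $n$. It implies $\nu(B,v)\ge n$.

From a separating matrix $P$ we now construct a pair of smaller grade. Define
$$X=(v\ \ Bv\ \cdots\ B^{n-1}v),\qquad Ow=(P^Hw,\dots,P^HB^{j-1}w),\qquad Ew=(B^jw;\,Ow),$$
so that $M=OX$. We write vectors in $\mathbb C^{m+rj}$ as $(u;y_0,\dots,y_{j-1})$, call $u\in\mathbb C^m$ the *head*, and abbreviate $y_j=P^Hu$. Define the linear maps
$$\widehat B(u;y_0,\dots,y_{j-1})=(Bu;y_1,\dots,y_j),$$
$$K(u;y_0,\dots,y_{j-1})=\Big(\sum_{l=0}^{j-1}\mu_l^Hy_{l+1},\ y_j,\ y_0\Big)\in\mathbb C^{2r+1}.$$
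Then $\widehat BE=EB$. Let $D$ be the $n\times(2r+1)$ matrix whose row $0$ is $(1,0,0)$ and whose row $e$, for $1\le e<n$, is $(0,\mu_{e+j-1}^H,-\mu_{e-1}^H)$. Put
$$C=(M^HM)^{-1}D,\qquad \psi_0=z^n-(M^HM)^{-1}M^HOB^nv,\qquad G=EXC.$$
The *reduced pair* is
$$B'=\widehat B-GK,\qquad v'=E\psi_0(B)v.\tag{2.2}$$
Once $G$ is available, a product with $B'$ takes one product with $B$, and a product with $(B')^H$ takes one with $B^H$. Finally, define monic polynomials $\psi_i$ of degree $n+i$, and a linear map $\Lambda$ on polynomials, by
$$\psi_{i+1}=z\psi_i-CK(B')^iv',\qquad \Lambda z^i=z^j\psi_i.\tag{2.3}$$

**Theorem 2.2 (reduction).** *Let $P$ be $(n,j)$-separating for $(B,v)$. Then the following hold:*

(i) *For every polynomial $g\ne0$, the head of $g(B')v'$ is $(\Lambda g)(B)v$, and $\deg\Lambda g=\deg g+n+j$.*

(ii) *$\nu(B',v')\le\nu(B,v)-n$.*

(iii) *If $P'$ is $(n',j')$-separating for $(B',v')$, and $Q$ consists of the heads of its columns, then $(P\ \ Q)$ is $(n+n',j+j')$-separating for $(B,v)$.*

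*Proof.* Let $\mathcal R$ be the nullspace of $M^HO$. Since $M^HOX=M^HM$ is nonsingular, we have $\mathbb C^m=\operatorname{range}(X)\oplus\mathcal R$. The corresponding projector onto $\mathcal R$ is $\Pi=I-X(M^HM)^{-1}M^HO$.

Let $w\in\mathcal R$ and $y_l=P^HB^lw$. For $1\le e<n$,
$$(M^HOBw)_e=\sum_{l=0}^{j-1}\mu_{l+e}^Hy_{l+1}=(M^HOw)_{e-1}+\mu_{e+j-1}^Hy_j-\mu_{e-1}^Hy_0,$$
and the first term on the right is zero. The entry with $e=0$ is the first entry of $KEw$. Hence $M^HOBw=DKEw$, which gives
$$\Pi Bw=Bw-XCKEw,\qquad B'Ew=E\,\Pi Bw\qquad(w\in\mathcal R).\tag{2.4}$$

Put $w_i=\psi_i(B)v$. Then $w_0=\Pi B^nv\in\mathcal R$ and $v'=Ew_0$. By (2.3), (2.4), and induction,
$$w_{i+1}=\Pi Bw_i\in\mathcal R,\qquad (B')^iv'=Ew_i.$$
This proves (i). All $w_i$ lie in $\mathcal K(B,v)\cap\mathcal R$, which has dimension $\nu(B,v)-n$. This proves (ii).

For (iii), let $f\in\mathbb P_{n+n'}$ and $w=f(B)v$, and suppose that $P^HB^lw=0$ and $Q^HB^lw=0$ for $l<j+j'$. Write $f=f_0+\sum_{i<n'}g_i\psi_i$ with $f_0\in\mathbb P_n$. Since $0=M^HOw=M^HMf_0$, we get $f_0=0$. Therefore $Ew=g(B')v'$ with $g=\sum g_iz^i\in\mathbb P_{n'}$.

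For $l<j'$ we have $OB^lw=0$, and so $B^lw\in\mathcal R$. Repeated use of (2.4) gives $(B')^lEw=EB^lw=(B^{j+l}w;0)$. Consequently
$$(P')^H(B')^lg(B')v'=Q^HB^{j+l}w=0,\qquad l<j'.$$
Since $P'$ is separating, $g=0$, and hence $f=0$. ∎

*Remark.* If $M$ is square, then $\mathcal R=\mathcal N(O)$ and the heads lie in $B^j\mathcal N(O)$. This is the description of the IDR spaces in [15], with $z^j$ as stabilizing polynomial. The view of IDR as deflation is due to Collignon, Sleijpen, and van Gijzen [3], and growing shadow spaces occur in the work of Neuenhofen [10]. The identity behind (2.4) is a displacement identity in the sense of [8]. Here it keeps the correction of rank at most $2r+1$ when $M$ is rectangular.

Concatenation by (iii) increases the number of shadow vectors. The next theorem brings that number down again, at a small loss in $n$ and $j$. For $P=(p_1\ \cdots\ p_r)$, we call the vectors
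$$p_i\quad\text{and}\quad p_1+cp_2+\dots+c^{i-1}p_i\qquad(1\le i\le r,\ \ c=1,\dots,2r)$$
the *candidates*.

**Theorem 2.3 (compression).** *Let $P$ be $(n,j)$-separating for $(B,v)$, and let $d\ge1$ be an integer with $2d<n$. Then some set of at most $n/d$ candidates forms an $(n-2d,\,j+5d)$-separating matrix. It can be selected from the moments $\mu_0,\dots,\mu_{n+j+3d}$ alone.*

*Proof.* Put $J=j+4d$. Start with a matrix $R$ without columns. As long as $R$ is not $(n-2d,J+d)$-separating, take a witness $f$, put $u=f(B)v$, and append to $R$ a candidate that is $(d,J)$-separating for $(B,u)$. These tests involve only the stated moments.

We first show that such a candidate exists. Suppose that none of the $p_i$ qualifies. Let polynomials act on infinite sequences, with $z$ acting as the left shift. For each $i$, the numbers $p_i^HB^lu$, $l<J$, are then the first $J$ terms of a sequence $a_i$ that is annihilated by a nonzero polynomial of degree less than $d$. Let $\chi_i$ be the least common multiple of the minimal polynomials of $a_1,\dots,a_i$.

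If $\deg\chi_r\le2d$, then $\chi_rf\in\mathbb P_n$ satisfies (2.1), contrary to the hypothesis on $P$. So there is a least $i$ with $\deg\chi_i>2d$, and $\chi=\chi_i$ has degree less than $3d$. Let
$$a(c)=a_1+ca_2+\dots+c^{i-1}a_i,$$
and let $\pi_c$ be its minimal polynomial, which divides $\chi$.

For each root $\lambda$ of $\chi$, the polynomial $\chi/(z-\lambda)$ fails to annihilate at least one of $a_1,\dots,a_i$. It therefore annihilates $a(c)$ for at most $i-1<r$ values of $c$. For all other $c$, the root $\lambda$ has the same multiplicity in $\pi_c$ as in $\chi$. Averaging over $c=1,\dots,2r$ yields a $c$ with
$$\deg\pi_c\ge\tfrac12\deg\chi>d.$$

Let $p$ be the corresponding candidate, and suppose that $g\in\mathbb P_d$ satisfies $p^HB^lg(B)u=0$ for $l<J$. Since $J\ge4d$, the first $3d$ terms of the sequence $g\,a(c)$ vanish. This sequence is annihilated by $\chi$, so it is zero. Thus $\pi_c$ divides $g$, and $g=0$. Hence $p$ qualifies.

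It remains to count the rounds. Let
$$\mathcal Z(R)=\{\phi\in\mathbb P_n:\ R^HB^l\phi(B)v=0\ \text{ for } l<J\}.$$
Before a round, $\mathcal Z(R)$ contains the $d$-dimensional space $f\,\mathbb P_d$. After the round, it meets this space only in $0$. Each round therefore lowers $\dim\mathcal Z(R)$ by at least $d$, and there are at most $n/d$ rounds. ∎

*Remark.* That a random combination of recurrent sequences retains most of their common minimal polynomial is Wiedemann's idea [18]. In the proof above it is applied to finite sections of length $J$, and a short list of candidates replaces the random choice.

## 3. The algorithm

### 3.1. Derivation of the prototype

On a short piece of the Krylov sequence we can store all vectors and choose the shadow vectors afterwards. Theorem 2.2 joins two pieces, and Theorem 2.3 restores the number of shadow vectors. We repeat this along a binary tree, in the manner of Bentley and Saxe [1].

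Both theorems need information about Krylov vectors that are no longer stored. We recover it by the baby-step/giant-step scheme of Paterson and Stockmeyer [11] and its transpose, as used by Shoup [14].

**Lemma 3.1.** *Let $\delta\ge1$. Suppose that vectors $u_a=\phi_a(B)v$ with $\deg\phi_a=a\delta$, $0\le a\delta\le t$, are stored together with the $\phi_a$. Then*

(a) *for any $f\in\mathbb P_{t+1}$, the vector $f(B)v$ can be computed with at most $\delta-1$ products with $B$;*

(b) *for any $p$, all $p^HB^lv$, $l\le t$, can be computed with at most $\delta-1$ products with $B^H$.*

*Each computation takes $O(t(t+m))$ other operations and $O(t+m)$ further storage.*

*Proof.* The polynomials $z^l\phi_a$ with $0\le l<\delta$ and $l+a\delta\le t$ form a triangular basis of $\mathbb P_{t+1}$. For (a), expand $f=\sum c_{l,a}z^l\phi_a$ and evaluate $\sum_lB^l\sum_ac_{l,a}u_a$ by Horner's rule. For (b), generate $(B^H)^lp$ for $l<\delta$ and take inner products with the $u_a$. This gives the functional $f\mapsto p^Hf(B)v$ on the basis, and a triangular solve gives it on the monomials. ∎

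Let $N\ge2$. We use the parameters
$$L=\lceil\log_2N\rceil,\qquad k=2L+(10L+2)s,$$
and, for $0\le h\le L$,
$$d_h=2^hk,\qquad n_h=(k-2h)d_h,\qquad j_h=(1+5h)d_h,\qquad t_h=n_h+j_h.$$
They satisfy
$$n_h=2n_{h-1}-2d_h>0,\qquad j_h=2j_{h-1}+5d_h,\qquad t_h=2t_{h-1}+3d_h.\tag{3.1}$$

The recursion is given in Figure 3.1. A call of height $h$ *emits* a sequence of vectors $\phi(B)v$ with $\deg\phi=0,1,\dots,t_h$. It keeps those whose degree is a multiple of $2^h$, so that it can apply Lemma 3.1 with $\delta=2^h$. Its storage is released when it returns.

> **SEPARATE$(B,v,h)$**
>
> **If $h=0$:** For $t=0,\dots,t_0$, compute, store, and emit $B^tv$. If $B^tv$ depends linearly on its predecessors, **halt** all running calls. If this never happens, choose $p_1,\dots,p_k$ such that, for $t<k^2$, the number $p_a^HB^tv$ is $1$ if $t=ak-1$ and $0$ otherwise. Return $(p_1\cdots p_k)$ and its moments up to index $t_0$.
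>
> **If $h>0$:**
> 1. Let $P_1=$ SEPARATE$(B,v,h-1)$, and emit what that call emits.
> 2. Form the reduced pair $(B',v')$ from $P_1$, with $n=n_{h-1}$ and $j=j_{h-1}$. Compute the heads of $v'$ and of the columns of $G$ by Lemma 3.1(a), and their other entries from the moments.
> 3. Let $P_2=$ SEPARATE$(B',v',h-1)$, and emit the heads of all but the first of the vectors that this call emits. Let $Q$ consist of the heads of $P_2$.
> 4. Starting from the last emitted vector, multiply $3d_h$ times by $B$, and emit each result.
> 5. Compute the moments of $(P_1\ \ Q)$ up to index $t_h$ by Lemma 3.1(b).
> 6. Compress $(P_1\ \ Q)$ by Theorem 2.3 with $d=d_h$. Return the result and its moments up to index $t_h$.

Fig. 3.1. *The recursive construction of shadow vectors.*

*Labels.* Lemma 3.1 needs the polynomials of the kept vectors. Every vector $\phi(B)v$ that a call forms by products and linear combinations therefore carries the *label* $\phi$, which is updated by the same operations. For a call made in step 3, the head of such a vector also carries its label in the parent call, and so on up the tree.

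A product with $B'$ multiplies the head by $B$ and subtracts a combination of the heads of the columns of $G$. The labels of those heads are $z^j$ times the columns of $C$. By (2.3), this operation turns the parent label $\Lambda g$ into $\Lambda(zg)$. The head of $v'$ has label $\Lambda1$. Hence a vector with label $g$ always has a head with label $\Lambda g$. By Theorem 2.2(i) and (3.1), the emitted labels have degrees $0,1,\dots,t_h$, as required.

*The solution.* Let $h_*$ be the least $h$ with $n_h>N$. Since $n_L>2^L\ge N$, we have $h_*\le L$. The algorithm runs SEPARATE$(A,r_0,h_*)$, which will be shown to halt. The linear dependence that causes the halt gives a zero vector with a nonzero label in every running call. The degree of each such label is that of the last vector emitted by the call.

Take the lowest running call that is reached from the root through step 1 only. Its pair is $(A,r_0)$, so its label $\Phi$ satisfies $\Phi(A)r_0=0$. Write
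$$\Phi(z)=c\,z^e\,(1-zq(z)),\qquad c\ne0,\tag{3.2}$$
and compute $x=x_0+q(A)r_0$ by Lemma 3.1(a).

### 3.2. Performance

We use one further published result. Given $\mu_0,\dots,\mu_{T-1}\in\mathbb C^r$, the multisequence Berlekamp–Massey algorithm [6, 13] computes successively, for each $t\le T$, a monic polynomial $f$ of least degree $\ell_t$ such that
$$\sum_ef_e\mu_{l+e}=0,\qquad 0\le l<t-\ell_t.$$
It is deterministic and takes $O(rT^2)$ operations and $O(rT)$ storage.

With $T=n+j-1$, this decides $(n,j)$-separation. If $t-\ell_t\ge j$ for some $t\le T$, then the computed $f$ is a witness. Conversely, a witness of degree $e$ implies $\ell_{e+j}\le e$.

**Theorem 3.2.** *Let $N\ge2$ and $s\ge1$. Let $A\in\mathbb C^{N\times N}$ be nonsingular on $\mathcal K(A,r_0)$, and let $\nu=\nu(A,r_0)$. In exact arithmetic, the algorithm computes a solution of $Ax=b$ with at most*
$$\nu+\nu/s$$
*matrix-vector products, of which at most $\nu/s$ are with $A^H$. It stores $O(s^2N\log^4N)$ numbers and performs $O(s^3N^2\log^3N)$ other operations.*

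*Proof.* *Correctness.* We show by induction that a call of height $h$ that does not halt returns an $(n_h,j_h)$-separating matrix with at most $k$ columns.

For $h=0$ we have $n_0=k^2$ and $j_0=k$. The $p_a$ exist because the stored vectors are independent. If $f\ne0$ has degree $e<k^2$, choose $l<k$ and $a\le k$ with $e+l=ak-1$. Then $p_a^HB^lf(B)v$ is the leading coefficient of $f$, so $f$ is not a witness.

For $h>0$, Theorem 2.2(iii) shows that $(P_1\ \ Q)$ is $(2n_{h-1},2j_{h-1})$-separating. By Theorem 2.3 and (3.1), the compressed matrix is $(n_h,j_h)$-separating. It has at most $2n_{h-1}/d_h=k-2h+2\le k$ columns.

Since $n_{h_*}>N\ge\nu$, the root cannot return, so the process halts. As $A$ is nonsingular on the Krylov space, (3.2) implies $Aq(A)r_0=r_0$. Hence $Ax=b$.

*Products.* A product with the matrix of any call, or with its conjugate transpose, takes one product with $A$ or $A^H$, respectively. Step 2 takes at most $(2k+2)2^h\le3d_h$ products, step 4 takes $3d_h$, and step 5 takes at most $2k\,2^h=2d_h$. Let $c_h$ bound the number of products in a call that returns. We may take $c_0=(k+1)d_0$ and $c_h=2c_{h-1}+8d_h$, so that
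$$c_h=(k+1+8h)d_h.$$
Put $\rho=(k+1+8L)/(k-2L)$. Steps 1 and 2 together take at most
$$c_{h-1}+6d_{h-1}=(k-1+8h)d_{h-1}\le\rho\,n_{h-1}\tag{3.3}$$
products.

We claim that a halted call on $(B,v)$ has used at most $\rho\,\nu(B,v)$ products. For $h=0$ it has used exactly $\nu(B,v)$. If it halts in step 1, the claim follows by induction. If it halts in step 3, then (3.3), induction, and Theorem 2.2(ii) give the bound
$$\rho\,n_{h-1}+\rho\,\nu(B',v')\le\rho\,\nu(B,v).$$

Let $h$ be the height of the call that evaluates $q(A)r_0$. If $h=0$, this evaluation needs no products. Otherwise that call has completed step 1, so $\nu\ge n_{h-1}$, and the evaluation needs at most $2^h\le d_{h-1}\le\nu/(k-2L)$ products. The total is at most
$$\frac{k+2+8L}{k-2L}\,\nu=\Big(1+\frac{10L+2}{k-2L}\Big)\nu=\nu+\frac\nu s.$$
Every emitted vector after the first comes from its own product with $A$. So at least $\deg\Phi\ge\nu$ products are with $A$, and at most $\nu/s$ are with $A^H$.

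*Storage.* If $h_*=0$, then $N<k^2$, and the algorithm is an elimination on at most $N+1$ vectors. It needs $O(k^2N)$ storage and $O(k^2N^2)$ operations.

Now let $h_*\ge1$, so that $k^2\le N$. Since $k\ge12L+2$, we have $t_h\le2n_h$. Also $n_{h_*}\le2n_{h_*-1}\le2N$ and $t_h\ge2t_{h-1}$. Therefore
$$2^{h_*-h}t_h\le4N,\qquad\sum_{h\le h_*}t_h\le8N.\tag{3.4}$$
Every pair has dimension at most
$$N+\sum_{h<h_*}kj_h\le N+(1+5L)\sum_{h<h_*}t_h=O(LN),$$
and the labels of a vector have total length $O(N)$.

At most $L+1$ calls are running at any time. Each holds $O(k^2)$ labelled vectors. In addition, it holds $O(kt_h)$ numbers for moments and Hankel computations, or $O(k^4)=O(k^2N)$ numbers for elimination if $h=0$. The total is $O(k^2L^2N)=O(s^2NL^4)$.

*Other operations.* Each product, with all corrections and labels, costs $O(kL^2N)$ further operations. There are at most $2^{h_*-h}$ calls of height $h$. One of height $0$ costs $O(k^4LN)$. One of height $h>0$ has three further costs.

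- The $O(k)$ applications of Lemma 3.1, and the formation of the selected candidates, cost $O(kt_hLN)$.
- The $O(k)$ positive definite systems with matrix $M^HM$ are solved exactly by at most $t_h$ CG iterations each. With Hankel products computed from the moments by the FFT, this costs $O(k^2Lt_h^2)$.
- Compression has at most $k$ rounds. Each has one Berlekamp–Massey test for $R$ and $O(k^2)$ scalar tests for the candidates. This costs $O(k^3t_h^2)$.

By (3.4) and $L\le k$, the sum over all calls is $O(k^3N^2)=O(s^3N^2L^3)$. ∎

**Corollary 3.3.** *In exact arithmetic, every nonsingular system of order $N$ can be solved deterministically with $N+o(N)$ products with $A$ or $A^H$ and the storage of $O(\log^6N)$ vectors.*

*Proof.* Take $s=L$ in Theorem 3.2. ∎

Table 3.1 compares the bounds, including that of the next section.

Table 3.1. *Finite termination in exact arithmetic.*

| Method | Products | Vectors | Uses $A^H$ | Valid for |
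|---|---|---|---|---|
| GMRES | $N$ | $O(N)$ | no | all nonsingular systems |
| CG, normal equations | $2N$ | $O(1)$ | yes | all nonsingular systems |
| IDR($s$) | $N+N/s$ | $3s+5$ | no | generic case, no breakdown |
| Theorem 3.2 | $N+N/s$ | $O(s^2\log^4N)$ | yes | all nonsingular systems |
| Theorem 4.1 | $N+N/s$ | $O(\sqrt{sN})$ | no | all nonsingular systems |

## 4. A transpose-free algorithm

The matrix $A^H$ is used only to prepare a compression. We can therefore avoid it by taking longer pieces and never compressing.

**Theorem 4.1.** *Let $1\le s\le N$, let $A$ be nonsingular on $\mathcal K(A,r_0)$, and let $\nu=\nu(A,r_0)$. In exact arithmetic, a deterministic algorithm solves $Ax=b$ with at most $\nu+\nu/s$ products with $A$, none with $A^H$, and $O(N\sqrt{sN})$ stored numbers.*

*Proof.* Put $j=\lceil\sqrt{N/s}\,\rceil$ and $n=2sj$. Proceed in stages, starting with $(B,v)=(A,r_0)$. A stage computes and stores $B^tv$ for $t=0,\dots,n+j$, and halts at the first linear dependence.

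If there is none, choose $p_1,\dots,p_{2s}$ such that, for $t<n$, the number $p_a^HB^tv$ is $1$ if $t=aj-1$ and $0$ otherwise. The leading-coefficient argument in the proof of Theorem 3.2 shows that these columns are $(n,j)$-separating. Form the reduced pair (2.2). This needs no products, since the required heads are combinations of stored vectors. Then discard the stored Krylov vectors and continue with the reduced pair.

The first $N$ entries of each Krylov vector carry a label relative to $(A,r_0)$, as in section 3.1. By Theorem 2.2(i), the successive products give labels of degrees $1,2,3,\dots$. Keep $r_0$ and those first parts whose degree is a multiple of $j$. At the halt we obtain $\Phi\ne0$ with $\Phi(A)r_0=0$, and we finish by (3.2).

Suppose that $i$ stages are completed. By Theorem 2.2(ii), the next pair has grade at most $\nu-in$. Thus $i\le\nu/n$, and the process halts after at most
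$$i(n+j)+(\nu-in)=\nu+ij\le\nu+\frac{\nu}{2s}$$
products. If $i=0$, then $q(A)r_0$ is a combination of stored vectors. Otherwise $\nu\ge n$, and Lemma 3.1(a) gives $q(A)r_0$ with fewer than $j\le\nu/(2s)$ products.

All vectors have length at most $N+in\le2N$, and all labels have length $O(N)$. The current stage holds $O(n)$ vectors and $O(nN)$ further numbers. Each completed stage leaves $O(s)$ vectors, which gives $O(N/j)$ in all. Another $O(N/j)$ vectors are kept for Lemma 3.1. Both $n$ and $N/j$ are $O(\sqrt{sN})$. ∎

## 5. Relation with IDR($s$)

The new algorithms can take over from IDR($s$) without losing its progress. We recall the prototype of [17]. Step $n$ computes $r_{n+1}=(I-\omega A)v_n$. Here $v_n=r_n$ for $n<s$, and for $n\ge s$
$$v_n=r_n-\Delta R_nc,\qquad (P^H\Delta R_n)c=P^Hr_n,$$
$$\Delta R_n=(r_n-r_{n-1}\ \ \cdots\ \ r_{n-s+1}-r_{n-s})=-A\,\Delta X_n.$$
Cycle $j\ge1$ consists of $s+1$ steps, starting with $n=j(s+1)-1$, and uses a single value $\omega=\omega_j$.

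Call a step *regular* if $\omega\ne0$ and, when $n\ge s$, the matrix $P^H\Delta R_n$ is nonsingular and $c_1\ne1$. A regular step raises the degree of the residual polynomial by one. By a *breakdown* we mean the first step that is not regular.

**Theorem 5.1.** *Let $A$ be nonsingular of order $N\ge2$, let $1\le s\le N$, and let $P\in\mathbb C^{N\times s}$ be arbitrary. Run IDR($s$) in exact arithmetic until it finds the solution or breaks down. In the second case, the algorithm of Theorem 3.2 or of Theorem 4.1 can complete the solution. In both cases the total number of products is at most $\nu+\nu/s+s+2$. Before a breakdown, only $O(s)$ vectors are stored and $A^H$ is not used.*

*Proof.* If the first step of cycle 1 is not completed regularly, then at most $s+1$ products have been spent, and we restart from $r_0$ if necessary. Otherwise, consider any cycle $j$ whose first step $n$ was completed regularly. Put
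$$\Omega_i=\prod_{l=1}^i(1-\omega_lz),\qquad \mathcal W_i=\{\psi\in\mathbb C[z]:\ P^HA^l\psi(A)r_0=0\ \text{ for }l<i\}.$$
A polynomial $\psi\in\mathcal W_i$ lies in $\mathcal W_{i+1}$ if and only if $P^H\Omega_i(A)\psi(A)r_0=0$. Also $\Omega_{i+1}\mathcal W_{i+1}\subset\Omega_i\mathcal W_i$. By induction on the steps, the polynomials of $r_{i(s+1)},\dots,r_{i(s+1)+s}$ lie in $\Omega_i\mathcal W_i$; compare [17, section 5.1]. In particular, $v_n=\Omega_{j-1}(A)\Psi(A)r_0$ with $\Psi\in\mathcal W_j$ of degree exactly $js$.

At the start of cycle $i+1\le j$, the columns of $\Delta R$ have polynomials $\Omega_i\gamma$, where $\gamma\in\mathcal W_i$, $\gamma(0)=0$, and $\deg\gamma=is+1,\dots,is+s$. Let $\Gamma_i$ be the span of these $\gamma$. Since $P^H\Delta R$ is nonsingular, $\mathcal W_i=\Gamma_i\oplus\mathcal W_{i+1}$. Hence
$$\mathbb C[z]=z\mathbb P_{js}\oplus\mathcal W_j.$$
So $\mathcal W_j\cap\mathbb P_{js+1}$ is spanned by $\Psi$, and $\mathcal W_j\cap\mathbb P_{js}=\{0\}$. Moreover, $\mathcal U=\{\psi(A)r_0:\psi\in\mathcal W_j\}$ has dimension $\nu-js$. Thus $js\le\nu$, and there is a last such cycle. From now on let $j$ be that cycle. The IDR($s$) run has used at most $(j+1)(s+1)$ products.

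For $w\in\mathcal U$ there is a unique $\gamma\in\Gamma_{j-1}$ such that $\widetilde Bw:=Aw-\gamma(A)r_0$ lies in $\mathcal U$. If $\widetilde Bw=0$, then $w=(\gamma/z)(A)r_0$. In that case $\gamma/z\in\mathcal W_j\cap\mathbb P_{js}$, and so $w=0$. Thus $\widetilde B$ is a linear bijection of $\mathcal U$.

Now let
$$B=\big(I-\Delta R_n(P^H\Delta R_n)^{-1}P^H\big)A.$$
For $w\in\mathcal U$, the vector $\Omega_{j-1}(A)\widetilde Bw$ lies in $\mathcal N(P^H)$ and differs from $A\,\Omega_{j-1}(A)w$ by an element of $\operatorname{range}(\Delta R_n)$. It therefore equals $B\,\Omega_{j-1}(A)w$. So $B$ maps the space $\Omega_{j-1}(A)\mathcal U$, which contains $v_n$, onto itself. It follows that $B$ is nonsingular on $\mathcal K(B,v_n)$ and that $\nu(B,v_n)\le\nu-js$.

After a breakdown, solve $Bu=v_n$ by Theorem 3.2 or Theorem 4.1. One more product gives $c'=(P^H\Delta R_n)^{-1}P^HAu$, and then
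$$x=x_n+u+\Delta X_n(c'-c)$$
solves $Ax=b$. The total number of products is at most
$$(j+1)(s+1)+(1+1/s)(\nu-js)+1=\nu+\nu/s+s+2.$$
During the IDR($s$) run it suffices to keep a copy of the $O(s)$ vectors of the latest regular first step of a cycle. ∎

## 6. Concluding remarks

In exact arithmetic, the count $N+N/s$ can be attained with limited memory for every nonsingular system, without genericity or randomization. The reduction theorem allows the shadow vectors for one piece of the Krylov sequence to be chosen after that piece has been computed. The compression theorem keeps their number small.

The results concern complexity. The algorithms use monomial bases and exact tests for zero, and we make no claim about their behavior under rounding. The constants in Theorem 3.2 are large, so its storage advantage over GMRES is asymptotic.

Two questions remain open:

1. Can the logarithmic factors be removed from the storage bound of Theorem 3.2?
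2. Can a deterministic transpose-free method attain $N+N/s$ products for every nonsingular system, for each fixed $s\ge2$, with $o(\sqrt N)$ vectors?

## References

[1] J. L. Bentley and J. B. Saxe, *Decomposable searching problems I: Static-to-dynamic transformation*, J. Algorithms, 1 (1980), pp. 301–358.

[2] C. Brezinski, M. Redivo Zaglia, and H. Sadok, *New look-ahead Lanczos-type algorithms for linear systems*, Numer. Math., 83 (1999), pp. 53–85.

[3] T. P. Collignon, G. L. G. Sleijpen, and M. B. van Gijzen, *Interpreting IDR(s) as a deflation method*, technical report, Delft University of Technology, 2010.

[4] D. Coppersmith, *Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm*, Math. Comp., 62 (1994), pp. 333–350.

[5] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

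[6] G.-L. Feng and K. K. Tzeng, *A generalization of the Berlekamp–Massey algorithm for multisequence shift-register synthesis with applications to decoding cyclic codes*, IEEE Trans. Inform. Theory, 37 (1991), pp. 1274–1287.

[7] M. R. Hestenes and E. Stiefel, *Methods of conjugate gradients for solving linear systems*, J. Res. Nat. Bur. Standards, 49 (1952), pp. 409–436.

[8] T. Kailath, S.-Y. Kung, and M. Morf, *Displacement ranks of matrices and linear equations*, J. Math. Anal. Appl., 68 (1979), pp. 395–407.

[9] E. Kaltofen, *Analysis of Coppersmith's block Wiedemann algorithm for the parallel solution of sparse linear systems*, Math. Comp., 64 (1995), pp. 777–806.

[10] M. P. Neuenhofen, *M(s)stab(ℓ): A generalization of IDR(s)stab(ℓ) for sequences of linear systems*, arXiv:1604.06043, 2016.

[11] M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput., 2 (1973), pp. 60–66.

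[12] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Statist. Comput., 7 (1986), pp. 856–869.

[13] G. Schmidt and V. R. Sidorenko, *Linear shift-register synthesis for multiple sequences of varying length*, arXiv:cs/0605044, 2006.

[14] V. Shoup, *Fast construction of irreducible polynomials over finite fields*, J. Symbolic Comput., 17 (1994), pp. 371–391.

[15] G. L. G. Sleijpen, P. Sonneveld, and M. B. van Gijzen, *Bi-CGSTAB as an induced dimension reduction method*, Appl. Numer. Math., 60 (2010), pp. 1100–1114.

[16] G. L. G. Sleijpen and M. B. van Gijzen, *Exploiting BiCGstab(ℓ) strategies to induce dimension reduction*, SIAM J. Sci. Comput., 32 (2010), pp. 2687–2709.

[17] P. Sonneveld and M. B. van Gijzen, *IDR(s): A family of simple and fast algorithms for solving large nonsymmetric systems of linear equations*, SIAM J. Sci. Comput., 31 (2008), pp. 1035–1062.

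[18] D. H. Wiedemann, *Solving sparse linear equations over finite fields*, IEEE Trans. Inform. Theory, 32 (1986), pp. 54–62.

[19] Q. Ye, *A breakdown-free variation of the nonsymmetric Lanczos algorithms*, Math. Comp., 62 (1994), pp. 179–207.

[20] M.-C. Yeung, *ML(n)BiCGStab: Reformulation, analysis and implementation*, Numer. Math. Theory Methods Appl., 5 (2012), pp. 447–492.

[21] M.-C. Yeung and T. F. Chan, *ML(k)BiCGSTAB: A BiCGSTAB variant based on multiple Lanczos starting vectors*, SIAM J. Sci. Comput., 21 (1999), pp. 1263–1290.
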